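# Joint large deviations of extreme eigenvalues of reweighted sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the exponential rate of the probability that $k$ sample covariance matrices, built from the same white Gaussian data with $k$ lists of weights, all have an atypically large top eigenvalue. The number $k$ is fixed, the sample size is proportional to the dimension, and the weights are bounded, of any sign, and without outliers. The rate is a finite-dimensional min–max over the overlaps of the top eigenvectors. For non-negative, pairwise non-proportional weights with regular spectral edges, the individual rates add exactly near the edges, although the data are shared. Further out this can fail: with at least four samples per dimension, three random half-samples can be pairwise independent at exponential order and yet jointly dependent. For many independent non-negative resamplings with a regular edge, the rate grows linearly in $k$ and then saturates at a value that we give in closed form. Finally, the complex rate is twice the real one for non-negative weights, but this rule can fail for signed weights.

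---

Principal components analysis reports a discovery when a sample covariance matrix has an eigenvalue well above its bulk. The chance that pure noise produces one is a large deviation probability. It was computed for Wishart matrices by Coulomb gas methods [1]. Maillard [2] then found it for matrices $\sum_\mu d_\mu \mathbf z_\mu\mathbf z_\mu^\dagger$ with general weights $d_\mu$, and Husson and McKenna [3] proved his formula.

In these works the weights are chosen once. But the weights are also what one changes in order to check a finding, by moving a time window, resampling, or discarding half of the samples [4]. Suppose that an outlier is still present after $k$ such checks. *May the $k$ p-values be multiplied, although the same noise enters all of them?* We answer this question at exponential order.

The closest result we know is due to Guionnet, Husson and Reker [5, Cor. 1.3], who prove a joint large deviation principle for the spectra of several polynomials in GOE or GUE matrices. Their model has no deterministic weights, and their rate is defined through a limiting procedure. Joint deviations are also known along the Hermitian Brownian motion [6], and decorrelation of typical edge fluctuations is known for Wigner minors [7]. To our knowledge, these works do not contain the formula or the phenomena established below.

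We first fix the model. Let $\mathbf z_1,\dots,\mathbf z_m$ be independent standard Gaussian vectors of $\mathbb F^n$, with $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$), and let $m/n\to\alpha\in(0,\infty)$. Each sample carries a deterministic vector of weights $d_\mu\in\mathbb R^k$, and
$$H_j=\frac1n\sum_{\mu=1}^m d_{\mu j}\,\mathbf z_\mu\mathbf z_\mu^\dagger,\qquad j=1,\dots,k .$$
(The normalization $1/m$ of [2] amounts to rescaling the weights.) **Throughout**, the empirical law of the $d_\mu$ converges weakly to a law $\rho$ with compact support $K$, and $\max_\mu \operatorname{dist}(d_\mu,K)\to0$. We write $\langle\cdot\rangle$ for the average over $d\sim\rho$.

We use the following known facts [8; 3, Sec. 2.2]. The spectral law of $H_j$ converges to a compactly supported law $\sigma_j$, with right edge $s_j$ and Stieltjes transform $G_j(y)=\int d\sigma_j(\lambda)/(y-\lambda)$. Define
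$$\phi_j(\omega)=\frac1\omega+\alpha\Big\langle\frac{d_j}{1-\omega d_j}\Big\rangle \tag{1}$$
on the interval of those $\omega>0$ for which $\omega d_j<1$ on $K$. For $y>s_j$, $G_j(y)$ lies in this interval and solves the Marchenko–Pastur equation $\phi_j(\omega)=y$. The second branch $\overline G_j(y)$ is the larger solution, or the right end of the interval if there is none.

We call the edge *regular* if $\phi_j'$ vanishes at some $\omega_j$ in the interval. Then $s_j=\phi_j(\omega_j)$, and both branches tend to $\omega_j$ as $y\downarrow s_j$.

**Large deviations –** For thresholds $x_j>s_j$ we study
$$P_n(x)=\mathbb P\big[\lambda_{\max}(H_j)\ge x_j\text{ for all }j\big].$$
Set $a_j=G_j(x_j)$. Given unit vectors $v_1,\dots,v_k\in\mathbb F^k$ with Gram matrix $V$, and given $t\in\mathbb R_+^k$, let
$$L=\sum_j\frac{t_j}{a_j}v_jv_j^\dagger,\qquad M_d=\sum_j\frac{t_jd_j}{1-a_jd_j}v_jv_j^\dagger .$$
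We call $t$ *admissible* if $M_d\prec1$ for all $d\in K$, and we then put
$$\Phi(V,t)=t\cdot x-\ln\det(1+L)+\alpha\langle\ln\det(1-M_d)\rangle. \tag{2}$$
The rate function is
$$\mathcal I(x)=\frac\beta2\min_V\Psi(V),\qquad \Psi(V)=\sup_{t\text{ admissible}}\Phi(V,t). \tag{3}$$
Admissibility is an open condition, so $\Psi$ is lower semicontinuous and the minimum is attained. Adding a scalar to $x$ will mean adding it to every coordinate.

**Theorem 1.** *If $x_j>s_j$ for all $j$, then*
$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac1n\ln P_n(x-\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1n\ln P_n(x-\epsilon)=-\mathcal I(x).$$
*If the $x_j$ are all positive or all negative, then $\frac1n\ln P_n(x)\to-\mathcal I(x)$. If moreover $\mathcal I(x)<\infty$, then, conditionally on the event, the Gram matrix of the top eigenvectors approaches the set of minimizers of $\Psi$ in probability.*

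**Discussion –** *Consistency with previous results –* For $V=1$, eq. (2) splits:
$$\Phi(1,t)=\sum_j\int_{a_j}^{a_j+t_j}[x_j-\phi_j(\omega)]\,d\omega. \tag{4}$$
The supremum is reached as $a_j+t_j\to\overline G_j(x_j)$. For $k=1$ this gives the rate $I_j(x_j)=\frac\beta2\int_{s_j}^{x_j}(\overline G_j-G_j)$ of [2,3]. In general $\frac\beta2\Psi(1)=\sum_jI_j(x_j)$, so that $\mathcal I\le\sum_jI_j$. Equality means that the p-values multiply at exponential order.

*A phase transition –* Let the weights be non-negative. We call $x$ *unsaturated* if $b_j=\overline G_j(x_j)$ satisfies $b_jd_j<1$ on $K$ for every $j$, as is the case near regular edges. We then set
$$w_j=\frac{b_jd_j}{1-b_jd_j},\qquad \kappa_{ij}=\alpha\langle w_iw_j\rangle\quad(i\neq j).$$

**Theorem 2.** *Assume non-negative weights, regular edges, and unsaturated $x$.*

*(a) If no two of $d_1,\dots,d_k$ are proportional $\rho$-almost surely, then $\mathcal I=\sum_jI_j$ for all $x$ close enough to $(s_1,\dots,s_k)$.*

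*(b) If some $\kappa_{ij}>1$, then $\mathcal I<\sum_jI_j$. Conversely, if $k=2$, $b_1d_1+b_2d_2\le1$ on $K$, and $\kappa_{12}\le1$, then $\mathcal I=I_1+I_2$.*

*(c) If $k=3$ and $\kappa_{12}=\kappa_{13}=\kappa_{23}=1$ at $x$, then $\mathcal I<I_1+I_2+I_3$ in a whole neighbourhood of $x$.*

*(d) If all $\kappa_{ij}<1$ at $x$, there is $c>0$ such that $\Psi(V)>\Psi(1)$ for $0<\|V-1\|<c$, at all thresholds within $c$ of $x$.*

As an example, take independent random half-samples, so that $\rho$ is uniform on $\{0,1\}^k$. Take a common threshold $x$ and $\alpha\ge4$. With $w=b/(1-b)$, eq. (1) reads $x=1+\alpha/2+1/w+\alpha w/2$, and $\kappa_{ij}=\alpha w^2/4$. The edge is $s=1+\alpha/2+\sqrt{2\alpha}$. By (b), the rates of two half-samples add if and only if
$$x\le x_{\rm pair}=1+\frac\alpha2+\frac32\sqrt\alpha .$$

By (a) and (c), the rates of three half-samples first stop adding at a threshold strictly between $s$ and $x_{\rm pair}$. Just below $x_{\rm pair}$, *every pair of false discoveries is independent at exponential order, but the triple is exponentially more likely than the product*. By (d), the transition is discontinuous: the optimal overlaps leave $V=1$ by a jump.

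*Many resamplings –* Let $\rho=\rho_0^{\otimes k}$, where $\rho_0$ is supported in $\mathbb R_+$, is not a point mass, and has right endpoint $d_{\max}$. This describes $k$ independent random reweightings, drawn once and then held fixed. Write $\mathcal I_k(x)$ for the rate at a common threshold $x$, and drop the index $j$. With $a=G(x)$, define
$$\bar w=\frac{ax-1}{\alpha},\qquad o_1=\frac{1-\alpha\bar w^2}{\bar w(1+\alpha\bar w)},\qquad o^\star=\min\Big\{o_1,\frac{1-ad_{\max}}{ad_{\max}}\Big\},$$
$$g(o)=(1+\alpha\bar w)\,o-\ln(1+o)+\alpha\ln(1-\bar wo),\qquad I_\infty(x)=\frac\beta2\,g(o^\star). \tag{5}$$

**Theorem 3.** *In this setting, assume that the edge $s$ is regular. For every $X>s$ and $\gamma\in(0,1)$ there is $k_0$ such that, for all $k\ge k_0$ and $x\in(s,X]$,*
$$\min\{kI(x),\gamma I_\infty(x)\}\le\mathcal I_k(x)\le\min\{kI(x),I_\infty(x)\}.$$

For large $k$, the rates therefore add exactly until their sum is close to $I_\infty$, after which further resamplings add almost nothing. The ceiling $I_\infty$ stays positive as $x\downarrow s$. For half-samples with $\alpha=8$ it tends to $\frac\beta2(2-\ln\frac53+8\ln\frac56)\approx0.0153\,\beta$.

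*The complex case –* For one matrix, the complex rate is twice the real one. In [2] this is traced to Zuber's $1/2$-rule for spherical integrals [9]. For several matrices the overlaps can carry phases, and the answer depends on the signs of the weights.

**Theorem 4.** *We have $\mathcal I_{\beta=2}=2\mathcal I_{\beta=1}$ if $k\le2$, or if all weights are non-negative. For every $\alpha$, there are seven weightings with values in $\{-1,0,1\}$, and positive thresholds, for which $\mathcal I_{\beta=2}<2\mathcal I_{\beta=1}$.*

Theorems 2–4 are proved in Appendices B–D.

**Derivation of the result –** *Outline of the method –* We prove Theorem 1 by tilting with spherical integrals [10,2]. Two ideas are taken from Cook, Ducatez and Guionnet [11]: restricting the integral according to the top eigenvector, and locating the right tilt by continuity. The min–max form parallels that of [12], and approximation of the weights is also used in [3,12]. Here the restriction bears on the overlaps of $k$ vectors. Since $k$ tilts must be tuned at once, a fixed-point theorem replaces the intermediate value theorem.

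*Tilting the measure –* Let $\mathbf e=(\mathbf e_1,\dots,\mathbf e_k)$ be unit vectors of $\mathbb F^n$ with Gram matrix $Q(\mathbf e)$, and let $d\mathbf e$ be the product of the uniform probability measures. For $\theta\in\mathbb R_+^k$ and a Gram matrix $Q\succ0$, set
$$\mathcal S_\eta=\int_{\|Q(\mathbf e)-Q\|<\eta}d\mathbf e\,\exp\Big(\frac{\beta n}2\sum_j\theta_j\mathbf e_j^\dagger H_j\mathbf e_j\Big),\qquad N_d=\sum_j\theta_jd_j\mathbf e_j\mathbf e_j^\dagger .$$
The spectrum of $N_d$ depends on $\mathbf e$ only through $Q(\mathbf e)$.

If all $N_{d_\mu}\prec1$, the integrand has mean $\prod_\mu\det(1-N_{d_\mu})^{-\beta/2}$. After normalization it defines a law $\mathbb P_{\theta,\mathbf e}$, under which the $\mathbf z_\mu$ are independent centered Gaussians with covariances $(1-N_{d_\mu})^{-1}$. The density of $Q(\mathbf e)$ is $(\det Q)^{\beta(n-k+1)/2-1}$, up to a normalization $e^{o(n)}$. Hence, if $N_d\prec1$ on $K$ when $Q(\mathbf e)=Q$,
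$$\frac2{\beta n}\ln\mathbb E\,\mathcal S_\eta\to F(\theta,Q)=\ln\det Q-\alpha\langle\ln\det(1-N_d)\rangle \tag{6}$$
as $n\to\infty$ and then $\eta\to0$.

Given $V$, we tie $Q$ to $\theta$. Put $t_j=(\theta_j-a_j)^+$ and $q_j=t_j/(a_j+t_j)$. Let $Q(\theta)$ be the Gram matrix of the vectors $\sqrt{q_j}\,v_j\oplus\sqrt{1-q_j}\,f_j$, where the $f_j$ are orthonormal. It is positive definite and continuous in $\theta$.

On the span of the $f_j$, the matrix $1-N_d$ is diagonal with positive entries $1-(\theta_j\wedge a_j)d_j$. The Schur complement of this block is $1-M_d$. Thus $N_d\prec1$ on $K$ exactly when $t$ is admissible, and
$$\det(1-N_d)=\det(1-M_d)\prod_j[1-(\theta_j\wedge a_j)d_j],\qquad \det Q(\theta)=\frac{\det(1+L)}{\prod_j(1+t_j/a_j)} .$$
It follows that
$$\Phi(V,t)=\sum_jJ_j(\theta_j)-F(\theta,Q(\theta)), \tag{7}$$
where $J_j(\theta_j)=t_jx_j-\ln(1+t_j/a_j)-\alpha\langle\ln(1-(\theta_j\wedge a_j)d_j)\rangle$.

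*The spherical integrals –* For $y>s_j$, the potential $U_j(y)=\int\ln(y-\lambda)\,d\sigma_j(\lambda)$ equals
$$yG_j(y)-1-\ln G_j(y)+\alpha\langle\ln(1-G_j(y)d_j)\rangle .$$
Indeed, both have derivative $G_j$ by (1), and both are $\ln y+o(1)$ at infinity. So for $\theta_j>0$,
$$J_j(\theta_j)=\theta_jy-1-\ln\theta_j-U_j(y),\qquad y=G_j^{-1}(\theta_j\wedge a_j)\ge x_j. \tag{8}$$

For $B\succ0$ and $\mathbf g$ standard Gaussian, the direction of $B^{-1/2}\mathbf g$ has density
$$(\det B)^{\beta/2}(\mathbf e^\dagger B\mathbf e)^{-\beta n/2} \tag{9}$$
with respect to the uniform law. Take $B=y-H$, and apply $e^{-u}\le e^{-1}/u$ with $u=\theta\,\mathbf e^\dagger B\mathbf e$. For $\theta>0$ and $y>\lambda_{\max}(H)$, this gives
$$\frac2{\beta n}\ln\int d\mathbf e\;e^{\beta n\theta\,\mathbf e^\dagger H\mathbf e/2}\le\theta y-1-\ln\theta-\frac1n\ln\det(y-H). \tag{10}$$

*The upper bound –* Fix $V$ and an admissible $t$ with all $t_j>0$. Take $\theta=a+t$, $Q=Q(\theta)$ and a small $\eta$. For small $\epsilon$, let $\mathcal A$ be the event that:

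- $\lambda_{\max}(H_j)\ge x_j-\epsilon$ for all $j$;
- some unit top eigenvectors $\mathbf u_j$ have a Gram matrix within $\epsilon$ of $V$;
- the empirical averages of $\ln(x_j-\lambda\wedge s_j)$ and $1/(x_j-\lambda\wedge s_j)$ over the spectrum of $H_j$ are within $\epsilon$ of $U_j(x_j)$ and $a_j$.

The last condition fails with superexponentially small probability (Appendix A.1).

On $\mathcal A$, define $B_j$ in an eigenbasis of $H_j$. It has eigenvalue $1/(nt_j)$ on $\mathbf u_j$, and eigenvalue $x_j-\lambda\wedge s_j$ on each other eigenvector with eigenvalue $\lambda$. Then
$$H_j\succeq x_j-\epsilon-B_j,\qquad \tfrac1n\ln\det B_j\le U_j(x_j)+\epsilon+o(1).$$
With independent standard Gaussian vectors $\mathbf g_j$, write
$$\boldsymbol\xi_j=(nB_j)^{-1/2}\mathbf g_j=\sqrt{t_j}\,\gamma_j\mathbf u_j+\boldsymbol\zeta_j .$$
Here $\gamma_j$ is a standard Gaussian scalar. The covariance of $\boldsymbol\zeta_j$ has norm $O(1/n)$ and trace $a_j+O(\epsilon)$.

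By Chebyshev's inequality, with probability bounded below uniformly in large $n$, we have $|\gamma_j-1|<\epsilon$ and
$$\boldsymbol\xi_i^\dagger\boldsymbol\xi_j=\sqrt{t_it_j}\,V_{ij}+a_j\delta_{ij}+O(\epsilon),\qquad \boldsymbol\xi_j^\dagger B_j\boldsymbol\xi_j=1+O(\epsilon)$$
for all $i,j$. The directions $\mathbf e_j$ of the $\boldsymbol\xi_j$ then satisfy $Q(\mathbf e)=Q+O(\epsilon)$ and $\mathbf e_j^\dagger B_j\mathbf e_j=1/\theta_j+O(\epsilon)$. Changing measure with (9) and using (8), we obtain on $\mathcal A$, for $\epsilon\ll\eta$,
$$\frac2{\beta n}\ln\mathcal S_\eta\ge\sum_jJ_j(\theta_j)-O(\epsilon)-o(1).$$
Markov's inequality, (6) and (7) now give
$$\lim_{\epsilon\downarrow0}\limsup_n\frac2{\beta n}\ln\mathbb P(\mathcal A)\le-\Phi(V,t).$$

By continuity, requiring $t_j>0$ does not change the supremum in (3). Covering any closed set $\mathcal C$ of Gram matrices by finitely many neighbourhoods, we find that the event with overlaps in $\mathcal C$ has rate at least $\frac\beta2\min_{\mathcal C}\Psi$. This proves the upper bound. Together with the lower bound, it also proves the assertion on eigenvectors.

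*The lower bound –* Fix $V$ with $\Psi(V)<\infty$. Let $\epsilon>0$, or let $\epsilon=0$ if the $x_j$ are all positive or all negative. We show that
$$\liminf_n\frac2{\beta n}\ln P_n(x-\epsilon)\ge-\Psi(V). \tag{11}$$

In Appendix A.3 we round the weights down, by at most $3\delta$, to vectors $p_\mu$ in a finite set $K'$. Each point of $K'$ has a positive limiting frequency. Primes will refer to this rounded model, taken at the thresholds $x'=x+2\delta$. We have $H_j'\preceq H_j$, and we aim at the value $\hat x=x+\delta-\epsilon$. The same appendix gives $R$, independent of small $\delta$, such that
$$|\theta|_1=R\ \text{ and }\ N_p\prec1\text{ on }K'\quad\Longrightarrow\quad\theta\cdot\hat x<-2k\alpha. \tag{12}$$
Here and below, $N_p$ is evaluated at $Q'(\theta)$.

For small $\nu>0$, let
$$\Omega=\{\theta\in\mathbb R_+^k:\ |\theta|_1<R,\ N_p\prec1-\nu\text{ on }K'\}.$$
On $\overline\Omega$, define $y^{(n)}_j(\theta)=\mathbb E_{\theta,\mathbf e}\,\lambda_{\max}(H_j')$, where $Q(\mathbf e)=Q'(\theta)$. This function is continuous. Testing $H_j'$ on $\mathbf e_j$ gives
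$$\theta\cdot y^{(n)}(\theta)\ge\frac1n\sum_\mu\operatorname{Tr}\big[N_{p_\mu}(1-N_{p_\mu})^{-1}\big].$$
Each trace is at least $-k$. It is at least $1/\nu-k$ if $N_{p_\mu}$ has the eigenvalue $1-\nu$.

Put $h=y^{(n)}-\hat x$. For $\nu$ small and $n$ large, $\theta\cdot h(\theta)>0$ on the boundary of $\Omega$ relative to $\mathbb R_+^k$. On the part $|\theta|_1=R$ this follows from (12). On the rest, a positive fraction of the traces are at least $1/\nu-k$.

We apply the Leray–Schauder alternative [13]: a continuous map $f:\overline\Omega\to\mathbb R_+^k$ has a fixed point, unless $\theta=\tau f(\theta)$ for some $\tau\in(0,1)$ and some $\theta$ on the relative boundary. Take $f=(\theta-h)^+$. The second case would force $h_j<0$ whenever $\theta_j>0$, contradicting $\theta\cdot h>0$. So there is a fixed point $\theta^{(n)}$. At this point $y_j^{(n)}\ge\hat x_j$ for all $j$, with equality if $\theta_j^{(n)}>0$.

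Along a subsequence realizing the lower limit in (11), we may assume that $\theta^{(n)}\to\theta\in\overline\Omega$ and $y^{(n)}(\theta^{(n)})\to y$. Then $y_j\ge\hat x_j$, with equality if $\theta_j>0$. Let $\mathcal E$ be the event that, for every $j$,
$$|\lambda_{\max}(H_j')-y_j|<\frac\delta2,\qquad \frac2{\beta n}\ln\int d\mathbf e_j\,e^{\beta n\theta_j\mathbf e_j^\dagger H_j'\mathbf e_j/2}\le J_j'(\theta_j)+\eta .$$

For small $\eta$, we have $\mathbb P_{\theta,\mathbf e}(\mathcal E)\to1$, uniformly over $\|Q(\mathbf e)-Q'(\theta)\|<\eta$. The first condition holds by Appendix A.4. The second is trivial if $\theta_j=0$. If $\theta_j>0$, the first condition gives $\lambda_{\max}(H_j')<x_j'-\delta/2$, and the second follows from (8), (10) and the convergence of the spectral law (Appendix A.4).

The restricted integral $\mathcal S'_\eta$ is at most the product of the $k$ unrestricted ones. Therefore
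$$\tfrac12\,\mathbb E\,\mathcal S_\eta'\le\mathbb E[\mathbf 1_{\mathcal E}\,\mathcal S_\eta']\le\mathbb P(\mathcal E)\exp\Big(\frac{\beta n}2\sum_j[J_j'(\theta_j)+\eta]\Big).$$
On $\mathcal E$ we have $\lambda_{\max}(H_j)\ge x_j-\epsilon$ for all $j$. By (6) and (7), the left side of (11) is thus at least $-\Phi'(V,t)$, for some admissible $t$ with $|t|_1\le R$. Letting $\delta\to0$ and using Appendix A.2 gives (11). This proves Theorem 1. ∎

**Beyond right tails –** We have treated events in which every top eigenvalue is large. An event that also holds some $\lambda_{\max}(H_j)$ *below* a threshold is not covered, so we do not obtain a full large deviation principle for the vector of top eigenvalues. We also do not treat subexponential prefactors, or $k$ growing with $n$.

**Conclusion –** The joint right tail of several reweightings is governed by the overlaps of their top eigenvectors. For non-negative, pairwise non-proportional weights, small false discoveries near regular edges behave as independent events. Larger or more numerous ones can share a direction in the noise. This places an explicit ceiling on the significance that repeated resampling can provide.

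---

# SUPPLEMENTARY MATERIAL

## Appendix A: Technical details of the derivation

### 1. Concentration of the spectral law

Let $Z$ be the matrix with columns $\mathbf z_\mu$, and let $f$ be Lipschitz. By the Hoffman–Wielandt inequality, $Z\mapsto\frac1n\operatorname{Tr}f(H_j)$ is $O(T/n)$-Lipschitz for the Frobenius norm on $\{\|Z\|\le T\sqrt n\}$. Extend it to all $Z$ with the same constant.

For large $T$, the excluded set has probability at most $e^{-cT^2n}$, and the median of the extension tends to $\int f\,d\sigma_j$. By Gaussian concentration, a deviation of fixed size has probability at most $2e^{-c'n^2/T^2}+e^{-cT^2n}$. Since $T$ is arbitrary, this is superexponentially small at speed $n$.

### 2. Semicontinuity

Suppose that $(v^i,x^i,a^i)\to(v,x,a)$, that $\rho^i\to\rho$ weakly, and that $K^i\to K$ in Hausdorff distance. Let $t^i\to t$, with $t^i$ admissible for the $i$-th model. Then $M_d(t)\preceq1$ on $K$, so $\tau t$ is admissible for every $\tau\in(0,1)$. Moreover $\Phi^i(V^i,\tau t^i)\to\Phi(V,\tau t)$.

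Since $1-\tau M\succeq\tau(1-M)$ and $1+\tau L\preceq1+L$, we obtain
$$\limsup_i\Phi^i(V^i,t^i)\le\Phi(V,\tau t)+(1-\tau)|t\cdot x|+\alpha k\ln(1/\tau). \tag{A1}$$
Letting $\tau\uparrow1$, the left side is at most $\Psi(V)$.

### 3. Rounding the weights

Take a grid of cubes of side $\delta$ whose faces have no $\rho$-mass. Keep the closed cubes of positive mass, which cover $K$. Assign each $d_\mu$ to a nearest kept cube, and let $p_\mu$ be the lowest corner of that cube minus $\delta$. If all weights are non-negative, replace $p_\mu$ by its positive part.

For large $n$ we have $0\le d_{\mu j}-p_{\mu j}\le3\delta$, and the frequencies of the cubes converge to their masses. Hence
$$0\preceq H_j-H_j'\preceq3\delta\|Z\|^2/n,$$
and $s_j'\le s_j$. As $\delta\to0$, we have $\rho'\to\rho$, $K'\to K$ and $a'\to a$.

Suppose that no $R$ satisfies (12) for all small $\delta$. Then there are counterexamples $\theta^i$ with $|\theta^i|_1=R_i\to\infty$, $\delta_i\to0$ and $\theta^i/R_i\to r$. In the limit,
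$$|r|_1=1,\qquad r\cdot x\ge\epsilon,\qquad M_d(r)\preceq0\text{ on }K.$$
Every $ur$ with $u>0$ is then admissible, and $\Phi(V,ur)\ge u\,r\cdot x-O(\ln u)$. Since $\Psi(V)<\infty$, this forces $r\cdot x\le0$. That is a contradiction if $\epsilon>0$. If $\epsilon=0$ it gives $r\cdot x=0$, which is impossible when the $x_j$ are all positive or all negative.

### 4. The matrices under the tilted law

By rotation invariance, we may take the $\mathbf e_j$ to be the columns of $Q(\mathbf e)^{1/2}$, placed in the first $k$ coordinates. Under $\mathbb P_{\theta,\mathbf e}$,
$$H_j'=\sum_{p\in K'}p_j\,R_pY_pR_p,\qquad R_p=(1-N_p)^{-1/2},\qquad Y_p=\frac1n\sum_{\mu:\,p_\mu=p}\mathbf g_\mu\mathbf g_\mu^\dagger,$$
with standard Gaussian $\mathbf g_\mu$.

As long as $|\theta|_1\le R$ and $N_p\preceq1-\nu/2$, the matrix $R_p$ is bounded and uniformly continuous in $(\theta,Q)$, independently of $n$. Also $\|Y_p\|=O(1)$, both in mean and with high probability. So $\mathbb E_{\theta,\mathbf e}\lambda_{\max}(H_j')$ is bounded and equicontinuous in $(\theta,Q)$.

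The squared gradient of $\lambda_{\max}(H_j')$ in the $\mathbf g_\mu$ is at most $Cn^{-1}\sum_p\|Y_p\|$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$.

Finally, the tilt does not change the compression of $H_j'$ to the last $n-k$ coordinates. By interlacing, the spectral law still converges to $\sigma_j'$, uniformly in the tilt.

## Appendix B: The phase transition

Let the weights be non-negative. If $t$ is admissible, then $\theta=a+t$ satisfies $\theta_jd_j<1$ on $K$. For any such $\theta$, put
$$O=Q(\theta)-1,\qquad W=\operatorname{diag}\Big(\frac{\theta_jd_j}{1-\theta_jd_j}\Big).$$
Thus $O_{jj}=0$, and $O_{ij}=\sqrt{q_iq_j}\,V_{ij}$ for $i\ne j$. Admissibility is equivalent to $W^{1/2}OW^{1/2}\prec1$ on $K$. By (7),
$$\Phi(V,t)=\Phi(1,t)+\Delta(V,t),\qquad \Delta=-\ln\det(1+O)+\alpha\langle\ln\det(1-WO)\rangle. \tag{B1}$$

The function $\omega^2\phi_j'(\omega)=\alpha\langle(\omega d_j)^2/(1-\omega d_j)^2\rangle-1$ is strictly increasing. For unsaturated $x$, the function (4) therefore has a unique maximum, at $t^\star=b-a$. This maximum is nondegenerate, and (4) stays bounded away from it outside any neighbourhood of $t^\star$. Expanding (B1) at $t^\star$ gives
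$$\Delta=\sum_{i<j}(1-\kappa_{ij})|O_{ij}|^2-2\sum_{i<j<l}\big(1+\alpha\langle w_iw_jw_l\rangle\big)\operatorname{Re}(O_{ij}O_{jl}O_{li})+\mathcal O(\|O\|^4). \tag{B2}$$

*Proof of (d) and (a).* If all $\kappa_{ij}<1$, then $t^\star$ is admissible and $\Delta(V,t^\star)>0$ for small nonzero $O$, locally uniformly in $x$. This gives (d).

At the edges, $\phi_j'(\omega_j)=0$ means $\alpha\langle w_j^2\rangle=1$. By Cauchy–Schwarz, $\kappa_{ij}<1$ there, unless $\omega_id_i=\omega_jd_j$ almost surely. As $x$ approaches the edges, $q_j\to0$, so $O$ is small for *every* $V$. Hence $\Psi(V)\ge\Phi(V,t^\star)\ge\Psi(1)$ for all $V$, which is (a).

*Proof of (b) and (c).* The admissible $t$ are uniformly bounded. By (A1), as $V\to1$, the values of $t$ outside a fixed neighbourhood of $t^\star$ give $\Phi(V,t)\le\Psi(1)-c$. Inside a small neighbourhood,
$$\Phi(V,t)\le\Psi(1)-c|t-t^\star|^2+\Delta(V,t^\star)+C|t-t^\star|\,\|V-1\|^2 .$$
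For $V$ near $1$ we deduce
$$\Psi(V)\le\Psi(1)+\Delta(V,t^\star)+C'\|V-1\|^4. \tag{B3}$$

If $\kappa_{ij}>1$, take $V_{ij}=V_{ji}$ small and the other overlaps zero. Then (B2) and (B3) give $\Psi(V)<\Psi(1)$.

In case (c), take all three overlaps equal to a small $u>0$. The quadratic term of (B2) vanishes and the cubic term is negative, so again $\Psi(V)<\Psi(1)$. This persists at nearby thresholds, because $\Psi(V)$ is upper semicontinuous in $x$ by (A1) and the $I_j$ are continuous.

For the converse in (b), the condition $b_1d_1+b_2d_2\le1$ means $w_1w_2\le1$. Since $r=|O_{12}|^2<1$, the point $t^\star$ is admissible for every $V$. By concavity, $\ln(1-wr)\ge w\ln(1-r)$ for $w\in[0,1]$. Thus
$$\Delta(V,t^\star)=-\ln(1-r)+\alpha\langle\ln(1-w_1w_2r)\rangle\ge-(1-\kappa_{12})\ln(1-r)\ge0. \qquad ∎$$

## Appendix C: Many resamplings

By (1), $\bar w=\langle ad/(1-ad)\rangle$. Since the edge is regular, all quantities in (5) extend continuously to $x\in[s,X]$. Since $\rho_0$ is not a point mass,
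$$\alpha\bar w^2<\alpha\langle(ad)^2/(1-ad)^2\rangle\le1$$
on this interval. We compute
$$g'(o)=\frac{(1-\alpha\bar w^2)\,o\,(1-o/o_1)}{(1+o)(1-\bar wo)} .$$
So $g$ increases on $[0,o_1]$ and decreases afterwards. Also $g(o)\ge co^2$ on $[-\frac12,o^\star]$, uniformly in $x$.

*Upper bound.* The choice $V=1$ gives $kI$. Next take all the $v_j$ equal, and put $o=\sum_jt_j/a$. Admissibility reads $o<(1-ad_{\max})/(ad_{\max})$, and Jensen's inequality gives $\Phi\le g(o)\le g(o^\star)$.

*Lower bound.* Fix $\gamma\in(0,1)$ and any $V$. Let $t_0>0$ be small, depending on $\gamma$ and $X$ but not on $k$ or $V$. Take all $t_j$ equal to a scalar $t$, so that $O=(t/\theta)(V-1)$ with $\theta=a+t$. Let $o_i$ be the eigenvalues of $O$, and let $o_{\max}\ge0$ be the largest.

Choose the largest $t\le\min\{t_0,\overline G(x)-a\}$ for which $o_{\max}\le\gamma o^\star$. For small $t_0$, all $o_i\ge-\frac12$. Moreover $W^{1/2}OW^{1/2}\preceq(1+\gamma)/2$ for every diagonal $W$ with entries in $[0,\theta d_{\max}/(1-\theta d_{\max})]$. In particular $t$ is admissible.

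On this box consider $f(W)=\ln\det(1-WO)$. Since $O_{jj}=0$ and the determinant is affine in $W_{jj}$,
$$\partial_jf=-\big[OW^{1/2}(1-W^{1/2}OW^{1/2})^{-1}W^{1/2}O\big]_{jj},\qquad \partial_j^2f=-(\partial_jf)^2 .$$
Thus $|\partial_jf|\le C(O^2)_{jj}$, with $C$ independent of $k$ and of small $t_0$. Since $(V^2)_{jj}\le\lambda_{\max}(V)$, we also have $(O^2)_{jj}\le(t/\theta)\,o_{\max}\le Ct$.

Under $\rho$, the $W_{jj}$ are independent with mean $\bar w+\mathcal O(t)$. Replace them by $\bar w$ one at a time. By Taylor's formula, the $j$-th replacement changes $\langle f\rangle$ by at most $Ct(O^2)_{jj}$. Using $\operatorname{Tr}O=0$, we obtain for small $t_0$
$$\Delta\ge\sum_i\big[g(o_i)-Ct\,o_i^2\big]\ge\gamma\sum_ig(o_i)\ge\gamma\,g(o_{\max})\ge0 .$$
Also $\Phi(1,t)\ge0$, because $t\le\overline G(x)-a$. By the choice of $t$, one of three cases occurs.

- If $t=\overline G(x)-a$, then $\frac\beta2\Phi(V,t)\ge kI(x)$.
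- If $o_{\max}=\gamma o^\star$, then $\Phi(V,t)\ge\gamma\,g(\gamma o^\star)$.
- If $t=t_0$, then $\Phi(V,t)\ge k\int_a^{a+t_0}(x-\phi)$. The integral is bounded below on the compact set of $x\in[s,X]$ with $\overline G(x)-a\ge t_0$. So $\Phi(V,t)\ge g(o^\star)$ for large $k$.

Finally, $\gamma g(\gamma o^\star)/g(o^\star)\to1$ uniformly on $[s,X]$ as $\gamma\uparrow1$. Renaming $\gamma$ proves Theorem 3. ∎

## Appendix D: Real and complex data

The function $\Psi$ does not involve $\beta$, so $\mathcal I_{\beta=2}\le2\mathcal I_{\beta=1}$ always. For $k\le2$, changing the phase of one vector makes $V$ real, which gives equality.

### 1. Non-negative weights

We remove the phases by a loop expansion, as in the diamagnetic inequality [14].

**Lemma.** *Let $K\subset\mathbb R_+^k$, and let $Q\succ0$ be a complex Gram matrix of unit vectors with $N_d\prec1$ on $K$. There is a real Gram matrix of unit vectors $Q^\flat\succ0$, continuous in $(\theta,Q)$, such that $F(\theta,Q^\flat)\ge F(\theta,Q)$ whenever $Q^\flat$ also satisfies $N_d\prec1$ on $K$.*

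*Proof.* Write $F=\ln\det Q+E(Q)$, where
$$E(Q)=-\alpha\langle\ln\det(1-C_dQC_d)\rangle,\qquad C_d=\operatorname{diag}\big(\sqrt{\theta_jd_j}\big).$$
The function $E$ is convex on the Hermitian matrices with $C_dQC_d\prec1$ on $K$. Let $\chi$ be the off-diagonal part of its gradient at $Q$, and let $|\chi|$ be the entrywise modulus.

Define $Q^\flat$ as the maximizer of $\ln\det Q'+\operatorname{Tr}(|\chi|Q')$ over real $Q'\succ0$ with unit diagonal. It is unique and continuous by strict concavity. Stationarity gives $(Q^\flat)^{-1}=\Lambda-|\chi|$, with $\Lambda$ diagonal and positive.

By Perron–Frobenius, $\Lambda^{-1/2}|\chi|\Lambda^{-1/2}$ and $\Lambda^{-1/2}\chi\Lambda^{-1/2}$ have norms below $1$. The Neumann series shows that $Q^\flat$ has non-negative entries. The series $-\ln\det(1-B)=\sum_l\operatorname{Tr}B^l/l$ shows that $\det(\Lambda-\chi)\ge\det(\Lambda-|\chi|)$. Applying $\ln\det Q\le\operatorname{Tr}(PQ)-k-\ln\det P$ with $P=\Lambda-\chi$, we get
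$$\ln\det Q+\operatorname{Tr}(\chi Q)\le\operatorname{Tr}\Lambda-k+\ln\det Q^\flat=\ln\det Q^\flat+\operatorname{Tr}(|\chi|Q^\flat).$$

Now multiply each entry of $Q^\flat$ by the phase of $\chi_{ij}$, taken to be $1$ if $\chi_{ij}=0$, and call the result $\widetilde Q$. By Perron–Frobenius, $\widetilde Q$ lies in the domain of $E$. The same series and convexity give
$$E(Q^\flat)\ge E(\widetilde Q)\ge E(Q)+\operatorname{Tr}(|\chi|Q^\flat)-\operatorname{Tr}(\chi Q).$$
Combining the last two displays proves the lemma. ∎

Fix a complex $V$ with $\Psi(V)<\infty$. We run the lower-bound argument for *real* data, tilting along $Q'(\theta)^\flat$ instead of $Q'(\theta)$. The set $\Omega$ now consists of those $\theta$ with $|\theta|_1<R$ for which $t$ is admissible for $V$ and the new matrices satisfy $N_p\prec1-\nu$.

On $\Omega$, the lemma gives $F'(\theta,Q'(\theta))\le\alpha k\ln(1/\nu)$. But $F'(\theta,Q'(\theta))\to+\infty$ when a bounded $t$ approaches a non-admissible point. Indeed, $\rho'$ has finitely many atoms, all of positive mass, and $\det Q'(\theta)$ stays bounded below. Hence $t$ is admissible on all of $\overline\Omega$, and the boundary of $\Omega$ has the same two parts as before.

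The rest of the proof is unchanged, except that by the lemma its final exponent is at most $\Phi'(V,t)$. So (11) holds for real data and complex $V$. This gives $2\mathcal I_{\beta=1}\le\mathcal I_{\beta=2}$.

### 2. A counterexample with signed weights

Split the samples into three groups of equal size, up to rounding. Let $p_{lj}$ be the weight of group $l$ in $H_j$, and take the thresholds $x=uc$ with $u\to\infty$:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $p_{1j}$ | $1$ | $0$ | $0$ | $1$ | $1$ | $0$ | $1$ |
| $p_{2j}$ | $0$ | $1$ | $0$ | $-1$ | $0$ | $1$ | $1$ |
| $p_{3j}$ | $0$ | $0$ | $1$ | $0$ | $1$ | $1$ | $-1$ |
| $c_j$ | $1$ | $1$ | $1$ | $\frac1{\sqrt2}$ | $1+\frac1{\sqrt2}$ | $1+\frac1{\sqrt2}$ | $\frac{1+\sqrt3}2$ |

Consider the following problem for matrices $\Sigma_1,\Sigma_2,\Sigma_3\succeq0$:
$$\sum_l\operatorname{Tr}\Sigma_l\le3,\qquad \lambda_{\max}\Big(\sum_lp_{lj}\Sigma_l\Big)\ge c_j\quad(j=1,\dots,7). \tag{D1}$$

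The constraints $j\le3$ force $\Sigma_l=\psi_l\psi_l^\dagger$ with unit vectors $\psi_l$. Let $\Gamma$ be their Gram matrix. The constraints $j=4,5,6$ read $|\Gamma_{12}|^2\le\frac12$ and $|\Gamma_{13}|^2,|\Gamma_{23}|^2\ge\frac12$. The nonzero eigenvalues of $\Sigma_1+\Sigma_2-\Sigma_3$ are the nonzero roots of
$$y\big(y^2-y-\tfrac12\big)+\big(|\Gamma_{13}|^2+|\Gamma_{23}|^2-|\Gamma_{12}|^2-\tfrac12\big)y+\det\Gamma .$$
All three terms are non-negative for $y\ge c_7$. So (D1) holds exactly when the three squared overlaps equal $\frac12$ and $\det\Gamma=0$.

Over $\mathbb C$, this is achieved by $(1,0)$, $(1,1)/\sqrt2$ and $(1,i)/\sqrt2$. Over $\mathbb R$ it is impossible, since such overlaps give $\det\Gamma=-\frac12\pm\frac1{\sqrt2}$.

*Complex data.* Let $v_j$ be a top eigenvector of $\sum_lp_{lj}\Sigma_l$ for the complex solution. Since $d/(1-ad)\ge d$, every admissible $t$ satisfies
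$$t\cdot c\le\sum_l\psi_l^\dagger M_{p_l}\psi_l<3 .$$
In particular $t$ is bounded, and $\mathcal I_{\beta=2}(uc)\le3u+O(1)$.

*Real data.* For real $v_j$, maximize $t\cdot c$ over $t\ge0$ subject to $\sum_jt_jp_{lj}v_jv_j^\intercal\preceq1$ for $l=1,2,3$. This semidefinite program is strictly feasible. If its value were at most $3$, strong duality would give real $\Sigma_l\succeq0$ with $\sum_l\operatorname{Tr}\Sigma_l\le3$ and $v_j^\intercal(\sum_lp_{lj}\Sigma_l)v_j\ge c_j$. These would solve (D1) over $\mathbb R$.

So some strictly feasible $t$ has $t\cdot c>3$. By compactness, finitely many such $t$ serve all real $v$, with uniform margins. As $u\to\infty$ we have $a_j\sim1/(uc_j)$, so these $t$ become admissible. Then (2) gives
$$2\mathcal I_{\beta=1}(uc)\ge(3+c_0)u-O(\ln u)$$
for some $c_0>0$. For large $u$ this exceeds $\mathcal I_{\beta=2}(uc)$, which completes the proof of Theorem 4. ∎
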